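# Error-Squaring Correction of Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-ratio correction replaces a label when the classifier's confidence in it is below $\delta$ times its top confidence. In practice the test is repeated after each retraining, with $\delta$ slightly below 1. Existing guarantees stop at an error of order $\epsilon^\lambda$, where $\epsilon$ is the error of the classifier and $\lambda$ is the Tsybakov exponent. We determine what repeated correction converges to for a $k$-nearest-neighbor classifier on a large sample, where $\epsilon\asymp k^{-1/2}$. For two classes, the final label obeys a logistic law and the error falls to $\epsilon^{2\lambda}$. The worst-case excess risk falls from order $k^{-1/2}$ to order $k^{-1}$. With more classes there is a sharp transition: the gain is lost once the classes outside the top two carry more than an explicit amount of probability. A pairwise version of the algorithm recovers the gain for any number of classes.

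## 1 Introduction

Large training sets contain wrong labels, and a common remedy is to let the model repair them. Zheng et al. (2020) do this with a likelihood ratio test (LRT). Given a classifier $f$ trained on the noisy data, the test replaces a label $\tilde y$ by the prediction of $f$ whenever $f_{\tilde y}(x)<\delta\max_j f_j(x)$. If $f$ is within $\epsilon$ of the noisy conditional probability, the main term in their error bound has order $\epsilon^\lambda$.

That bound concerns a single test, and for symmetric binary noise the analysis recommends $\delta=1$. Their training method, AdaCorr, behaves differently. It takes $\delta$ slightly below 1 and alternates testing with retraining until convergence. No new data arrive during this loop, so one might expect the classifier's initial accuracy to be a ceiling. *What does the loop converge to, and can it go below $\epsilon^\lambda$?*

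We answer this for the $k$-nearest-neighbor ($k$-NN) classifier, whose error at a point has order $\epsilon=k^{-1/2}$. Put $\gamma=(1-\delta)/(1+\delta)$, and consider a location where two classes differ in probability by $m$. The $k$-NN vote is close to a coin flip when $m\ll k^{-1/2}$. We prove that the loop ends on the right class with odds about $e^{2k\gamma m}$, so it needs only $m\gg 1/(k\gamma)$.

The reason is that a threshold below 1 makes the test ignore ordinary votes. It acts only in rare neighborhoods where the vote is lopsided, and these are much more reliable. Retraining then spreads their verdict.

We make three contributions.

- We find the limiting law of the corrected labels, with or without AdaCorr's retroactive loss (Theorem 1). For two classes it squares the known error bound, which no fixed number of rounds can do.
- We show that the multiclass test has a sharp transition, governed by the probability of the minor classes (Theorems 1 and 2).
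- We give a pairwise algorithm that attains the squared bound for any number of classes (Theorem 3).

### 1.1 Related Work

Zhang et al. (2021) analyze repeated correction with a gradually relaxed threshold. They allow feature-dependent noise that we do not cover. Their final error is $O(\epsilon)$ under a margin condition with $\lambda=1$. Das et al. (2025) prove that retraining on predicted labels helps a linear classifier in a separable mixture model. We assume no separation and no parametric form.

For $k$-NN with noisy labels, Gao et al. (2016) obtain limiting excess risk $O(k^{-1/2})$ for fixed $k$, the classical order for clean labels (Devroye et al., 1996). Reeve and Kabán (2019), Cannings et al. (2020) and Bahri et al. (2020) study growing $k$. Editing a sample by neighbor votes goes back to Wilson (1972), and relabeling by a qualified majority to Koplowitz and Brown (1981). The multiedit method of Devijver and Kittler (1982) gains accuracy by repeatedly deleting points and splitting the sample afresh. In our setting the points and their neighbors never change.

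With two classes and no retroactive loss, the loop is a synchronous Schelling model on the $k$-NN graph. Barmpalias et al. (2013) prove takeover results for that model on a ring at a fixed initial bias. Immorlica et al. (2017) and Omidvar and Franceschetti (2018) obtain exponentially large monochromatic regions on the planar lattice at zero bias. We borrow their plan of rare seeds, a race between seeds, and a stable ball. Poisson approximation of seeds appears in the threshold growth models of Gravner and Griffeath (1997). A risk bound needs the odds of the race at vanishing bias, which these works do not give. The effect of the minor classes has no counterpart in them.

## 2 The Main Theorem: The Law of the Corrected Labels

We define the loop, state and prove the limiting law, and then show where it breaks down.

### 2.1 Preliminaries and Assumptions

The feature $x\in\mathbb R^d$ has an arbitrary density $\mu$. There are $N_c$ classes, with true conditional probabilities $\eta_j(x)$ and noisy ones $\tilde\eta_j(x)$. These need only be measurable. The Bayes classifier is $h^*=\arg\max_j\eta_j$. We observe $n$ independent noisy examples.

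Let $j_1(x)$ and $j_2(x)$ be the two most likely classes under $\tilde\eta(x)$, in that order. Define the *margin* and the *stray mass* by
$$m(x)=\tilde\eta_{j_1}(x)-\tilde\eta_{j_2}(x),\qquad r(x)=1-\tilde\eta_{j_1}(x)-\tilde\eta_{j_2}(x).$$
Let $m^*(x)$ be the corresponding margin of $\eta$. The next two assumptions are used only to turn pointwise results into risk bounds.

**Assumption 1 (Tsybakov Condition).** There are $C_T,\lambda,t_0>0$ with $\Pr[m^*(x)\le t]\le C_Tt^\lambda$ for $t\le t_0$.

**Assumption 2 (Order-Preserving Noise).** We have $j_1=h^*$ and $m\ge\nu m^*$ for some $\nu>0$.

Uniform flipping at rate $\tau<1-1/N_c$ satisfies Assumption 2 with equality, for $\nu=1-\tau N_c/(N_c-1)$.

**The correction loop.** Let $N(x)$ be the $k$ sample points nearest to $x$. A sample point counts as its own neighbor. Let $g^t_j(x)$ be the fraction of $N(x)$ labeled $j$ after $t$ rounds. The classifier is
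$$f^t=(1-a)g^0+ag^t,\qquad a\in\{1/2,\,1\}.$$
The case $a=1$ is plain retraining. The case $a=1/2$ minimizes the average cross-entropy on $N(x)$ plus AdaCorr's retroactive loss at $x$, which is the cross-entropy against the initial prediction $g^0(x)$.

In round $t+1$, all labels are tested simultaneously using $f^t$. A label $j$ at a point $y$ is replaced by $\arg\max_l f^t_l(y)$ if $f_j^t(y)<\delta\max_l f^t_l(y)$. Each point breaks ties by its own independent, uniformly random ranking of the classes. Throughout, $\gamma=(1-\delta)/(1+\delta)$.

**Definition 1.** A location $x$ *settles on* $j$ if all of $N(x)$ has label $j$ after every round $t\ge e^{k\gamma^2}$. The *final classifier* $\hat h$ is the $k$-NN vote on the labels after any such round.

### 2.2 The Main Theorem

**Theorem 1.** *Fix $d$ and $\kappa,\theta\in(0,1)$. There is $c_0>0$ such that the following holds whenever $k\ge2$, $\gamma\le c_0$ and $\log k\le c_0k\gamma^2$. For almost every $x$ with $a\,r(x)\le(1-\kappa)\gamma$, put*
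$$s=k\,\bigl(\gamma-a\,r(x)\bigr)\min\{m(x),\,c_0\gamma\}.$$
*Then*
$$\limsup_{n\to\infty}\Pr[x\text{ does not settle on }j_1(x)]\le\frac{1+\theta}{1+e^{(2-\theta)s}}.\tag{1}$$
*If $m(x)\le c_0\gamma$, then also*
$$\liminf_{n\to\infty}\Pr[x\text{ settles on }j_2(x)]\ge\frac{1-\theta}{1+e^{(2+\theta)s}}.\tag{2}$$

**Implication of the theorem.** Near the decision boundary, the log-odds of the final label are about $2k(\gamma-ar)m$. The conditions on $k$ and $\gamma$ hold for every fixed $\delta<1$ close enough to 1, once $k$ is large. With two classes $r=0$, so almost every $x$ is covered.

**Corollary 1.** *Let $N_c=2$ and suppose Assumption 2 holds. Take $c_0$ from Theorem 1 with $\kappa=1/2$ and $\theta=10^{-3}$. Fix $\gamma\in(0,c_0]$. For all large $k$, the expected excess risk of $\hat h$ on clean data has limit superior at most*
$$\frac{0.14}{\nu\gamma k}$$
*as $n\to\infty$. If Assumption 1 also holds, then*
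$$\limsup_{n\to\infty}\Pr[\hat h(x)\ne h^*(x)]\le \frac{2C_T\,\Gamma(\lambda+1)}{(\nu\gamma k)^{\lambda}}+2e^{-\gamma k\min\{\nu t_0,\,c_0\gamma\}}.\tag{3}$$

*Proof.* By Fatou's lemma we may integrate (1) over $x$. An error at $x$ costs $m^*\le m/\nu$. Since $\max_{u\ge0}u/(1+e^u)=0.27846\ldots$, the first bound holds pointwise where $m\le c_0\gamma$. Elsewhere the error probability is at most $2e^{-c_0k\gamma^2}$, which is smaller for large $k$.

For (3), put $\beta=\nu\gamma k$ and $t_1=\min\{t_0,c_0\gamma/\nu\}$. The error is at most
$$2\,\mathbb E\,e^{-\beta\min\{m^*,t_1\}}=2e^{-\beta t_1}+2\int_0^{t_1}\beta e^{-\beta t}\Pr[m^*\le t]\,dt.$$
Now apply Assumption 1. ∎

By (2), a distribution with a suitable constant margin shows that $0.14$ cannot be replaced by $0.139$. Likewise, the order $k^{-\lambda}$ is exact under uniform flipping when $\Pr[m^*\le t]\asymp t^\lambda$.

**Remark 1.** A fixed number $T$ of rounds cannot achieve this, whatever thresholds are used. With probability tending to 1 as $n$ and then $k$ grow, the vote at $x$ after $T$ rounds depends on at most $2(2T+2)^dk$ labels. For two classes it is a fair coin when $m=0$. By Lemma 1 below and Pinsker's inequality, it errs with probability at least $1/4$ when $m\le c_{d,T}/\sqrt k$. The orders therefore remain $k^{-\lambda/2}$ and $k^{-1/2}$.

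#### 2.2.1 Proof of Theorem 1

**Preliminary Lemmata.** Lemma 1 passes to a homogeneous model, and Lemma 2 shows that a large ball with a single label keeps it. Lemmas 3 and 4 show that corrections either die out locally or spread at the maximal speed. Lemma 5 compares how often the two classes start to spread.

The *Poisson model* with label law $p$ is a Poisson process on $\mathbb R^d$ with mean $k$ points per unit ball, carrying independent labels with law $p$.

**Lemma 1.** *Fix $k$ and $L$. For almost every $x$, the labeled sample, centered at $x$, suitably dilated and restricted to $B(0,L)$, converges in total variation to the Poisson model with $p=\tilde\eta(x)$.*

*Proof.* Let $x$ be a Lebesgue point of every $\mu\tilde\eta_j$, with $\mu(x)>0$. Choose $h_n$ with $n\mu(x)\operatorname{vol}B(0,h_n)=k$. On $B(x,Lh_n)$, the sample is within total variation $O(1/n)$ of a Poisson process with class intensities $n\mu\tilde\eta_j$. Freezing these intensities at $x$ costs at most
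$$n\sum_j\int_{B(x,Lh_n)}|\mu\tilde\eta_j(y)-\mu\tilde\eta_j(x)|\,dy\longrightarrow0.\qquad∎$$

It thus suffices to find events in the Poisson model that depend on a bounded ball and force the origin to settle, whatever lies outside that ball.

Put $R=C_R/\gamma$, where $C_R\ge2$ is a large constant depending on $d$. Let $\mathcal H$ be the event that every sample point $y\in B(0,R)$, and also $y=0$, satisfies
$$N(y)\subset B(y,2),\qquad |N(y)\cap B(0,R)|\ge(1-\gamma)k/2.$$

**Lemma 2.** *For every $\gamma\in(0,1)$, we have $\Pr[\mathcal H^c]\le CkR^de^{-ck\gamma^2}$, where $c,C>0$ depend only on $d$. Suppose $\mathcal H$ holds and $g_j^0\ge\delta\max_lg^0_l$ at all sample points of $B(0,R)$. If these points all have label $j$ after some round, they keep it forever.*

*Proof.* Let $B'$ be the ball about $y$ with mean count $(1-\gamma/4)k$. At least a fraction $1/2-C/R\ge1/2-\gamma/8$ of $B'$ lies in $B(0,R)$. By Chernoff bounds, except with probability $Ce^{-ck\gamma^2}$, the ball $B'$ has fewer than $k$ other points, at least $(1-\gamma)k/2$ of them lie in $B(0,R)$, and $B(y,2)$ has at least $k$ points. Sum over $y$ using the Mecke formula.

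If all of $B(0,R)$ has label $j$, then at its points $g^t_j\ge(1-\gamma)/2=\delta(1+\gamma)/2\ge\delta g^t_l$ for $l\ne j$. Hence $f^t_j\ge\delta f^t_l$, and no label there changes. ∎

**The asymptotic regime.** Number the two leading classes 1 and 2. Write $m=p_1-p_2$, now allowing either sign, and $r=1-p_1-p_2$. We work along an arbitrary sequence of parameters such that
$$\gamma\to0,\qquad I:=k\gamma^2\gg\log k,\qquad m=o(\gamma),\qquad b:=\gamma-ar\ge\kappa\gamma.\tag{4}$$
All claims are for sufficiently late terms. Note that $r\le2\gamma$, and that fixed powers of $k$ and $1/\gamma$ are $e^{o(I)}$. Constants $c,C>0$ depend only on $d$ and $\kappa$. Put
$$L=\exp\bigl(3kb^2/(4d)\bigr),\qquad \zeta=\sqrt\gamma.$$

**Reduction to signs.** Let $\sigma_y$ be $+1$ or $-1$ if the initial label of $y$ is 1 or 2, respectively. Otherwise let $\sigma_y=0$ and call $y$ a *stray*. Let $\phi(y)$ be the average of $\sigma$ over $N(y)$, and let $\hat r(y)$ be the fraction of strays in $N(y)$.

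Obtain $\bar\sigma$ from $\sigma$ by giving each stray $y$ the sign of $\phi(y)$, with its ranking breaking a tie. Put
$$\psi(y)=\phi(y)+\frac ak\sum_{N(y)}(\bar\sigma-\sigma),\qquad \gamma_y=\gamma\bigl(1-(1-a)\hat r(y)\bigr).$$

Define the *sign process* as follows. Set $\sigma^1_y=\pm$ if $\pm\phi(y)>\gamma(1-\hat r(y))$, and $\sigma^1_y=\bar\sigma_y$ otherwise. For $t\ge1$, let
$$v^t(y)=(1-a)\phi(y)+\frac ak\sum_{N(y)}\sigma^t=\psi(y)+\frac ak\sum_{N(y)}(\sigma^t-\bar\sigma).$$
Set $\sigma_y^{t+1}=\pm$ if $\pm v^t(y)>\gamma_y$, and $\sigma_y^{t+1}=\sigma^t_y$ otherwise.

This process agrees with the correction loop as long as $\hat r\le1/4$ at all points involved. Indeed, a stray class then has confidence at most $1/4<3\delta/8$, while $\max(f_1,f_2)\ge3/8$. So all strays are relabeled in round 1, and stray classes never return. Moreover, $f_2<\delta f_1$ is equivalent to $f_1-f_2>\gamma(f_1+f_2)$.

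The sign process is monotone: changing initial signs from $-$ to $+$ can only increase $\sigma^t$.

**Regularity.** Call a ball $U$ *regular* if it satisfies the following.

- **(R1)** Every ball with center in $U$ and radius $\varrho\le2$ contains $(\varrho^d\pm\zeta)k$ points. It contains at least $(\varrho^d/2-\zeta)k$ points of each initial sign.
- **(R2)** For sample points $y,y'\in U$, and for $A=N(y)$ or $A=N(y)\setminus N(y')$, we have $|\sum_A\sigma|\le5\gamma\sqrt{k|A|}$. The number of strays in $A$ is $r|A|\pm\gamma^{5/4}k$.

Any given ball of radius at most $L$ is regular with probability at least $1-e^{-5I}$. For (R1), apply Chernoff bounds to a net of balls with mesh $c\zeta$. Each fails with probability at most $e^{-ck\gamma}$, and $k\gamma\gg I$. For (R2), condition on the positions. There are at most $e^{(3/2+o(1))I}$ sets $A$. Hoeffding's and Bernstein's inequalities bound the two failure probabilities for each by $2e^{-8I}$ and $2e^{-ck\gamma^{3/2}}$.

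We say that the *positions are regular* if the first sentence of (R1) holds. In that case $N(y)$ contains all points of $B(y,1-2\zeta)$ and lies in $B(y,1+2\zeta)$. Points more than 3 apart then have disjoint neighborhoods, and $|N(y)\setminus N(y')|\le C(|y-y'|+\zeta)k$.

Consequently, at sample points of a regular ball with $|y-y'|\le1$,
$$\begin{gathered}|\psi-\phi|\le ar+\gamma^{5/4},\qquad|\psi|\le7\gamma,\qquad\gamma_y=\gamma-O(\gamma^2),\\ |\psi(y)-\psi(y')|\le C\gamma\bigl(\sqrt{|y-y'|}+\gamma^{1/4}\bigr).\end{gathered}\tag{5}$$

Call $y$ *typical* if $|\phi(y)|\le\kappa\gamma/2$. Let $J=\lceil18/\kappa^2\rceil$, and let $M$ be a large constant to be chosen in Lemma 3. We need one more property.

- **(R3)** No ball of radius $M$ inside $B(0,L)$ contains $J$ atypical points at mutual distances greater than 3.

Given regular positions, such points are atypical independently, each with probability at most $e^{-\kappa^2I/9}$. There are at most $L^de^{o(I)}$ candidate tuples. So (R3) fails with probability at most $e^{-I}$, for any fixed $M$.

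**Closures, triggers and seeds.** For a ball $U$, build a set $F=F^\pm(U)$ from the empty set by adding, one at a time, points $y\in U$ with $\bar\sigma_y=\mp$ that satisfy
$$\pm\phi(y)>\gamma(1-\hat r(y))\qquad\text{or}\qquad\pm\psi(y)+\frac{2a}k|N(y)\cap F|>\gamma_y.\tag{6}$$
Stop when no point can be added. The condition is monotone in $F$, so the result does not depend on the order.

A $\pm$ *trigger* is a sample point with $\pm\phi>b-2\gamma^{5/4}$. By (5), in a regular ball, a point added to $F^\pm$ before any of its neighbors is a $\pm$ trigger.

A site $z\in\mathbb Z^d$ is a $\pm$ *seed* if $B(z,M+2)$ is regular and some ball of radius $1/4$ inside $B(z,M)$ contains more than $8\gamma k$ points of $F^\pm(B(z,M))$. This event depends only on $B(z,M+4)$. It implies that $B(z,M)$ contains a $\pm$ trigger.

The next two lemmas also hold with the signs exchanged.

**Lemma 3.** *There is $M=M(d,\kappa)$ with the following property. Suppose $B(0,L)$ is regular, (R3) holds, $D\le L/2$, and $B(0,D+M)$ contains no $-$ seed. Then every point of $F^-(B(0,D))$ is within $M$ of a $-$ trigger, and every ball of radius 2 contains at most $C\gamma k$ points of this set.*

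*Proof.* Link points at distance at most 2, and follow the connected components as the set is built. Constants in this proof do not depend on $M$.

Let $G$ be a component, at any stage, with diameter at most $M/2$. Choose $z\in\mathbb Z^d$ within $\sqrt d$ of $G$. For large $M$, the 3-neighborhood of $G$ lies in $B(z,M)$. Each addition to $G$ was justified by earlier points of $G$, so $G\subset F^-(B(z,M))$. Since $z$ is not a seed,
$$\text{every ball of radius }1/4\text{ contains at most }8\gamma k\text{ points of }G.\tag{7}$$

We claim that $G$ has diameter less than $M/5$. Adding one point to components of diameter less than $M/5$ creates a component of diameter at most $2M/5+4\le M/2$. So the claim applies inductively to all components. The lemma then follows from (7), because a ball of radius $1/4$ meets at most one component and the first point of each component is a trigger.

Suppose instead that $G$ has diameter at least $M/5$. Let $G'$ be its set of typical points, and put $\Delta(y)=\psi(y)+\gamma_y$. For $y\in G'$, (5) gives $\Delta(y)\ge\kappa\gamma/3$. Such a point entered through the second condition in (6). It therefore has more than $k\Delta(y)/(2a)\ge\kappa\gamma k/6$ neighbors that entered $G$ before it.

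By (R3), the atypical points of $G$ are covered by $J$ balls of radius 3. So $|G\setminus G'|\le C\gamma k$ by (7). Since $G$ is connected, it contains at least $M/25$ points at mutual distances greater than 3. All but $J$ of these are typical, and their neighborhoods are disjoint. Hence $|G'|\ge(cM-C)\gamma k$.

Fix a small $\rho>0$. Let $\Pi$ count the ordered pairs in $G\times G$ at distance at most $1+\rho$. Counting each pair of a point and an earlier neighbor in both orders gives
$$\Pi\ge2\sum_{y\in G'}\frac{k\Delta(y)}{2a}\ge(cM-C)(\gamma k)^2.\tag{8}$$

At least a fraction $c_d>0$ of these pairs are at distance at most $1/2$. To see this, partition space into cubes of diameter $1/2$, with $n_Q$ points of $G$ in cube $Q$. Then use $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$ for the boundedly many cubes $Q'$ near $Q$.

Let $\xi$ be uniform in $B(0,\sqrt\rho)$, and put
$$w(y)=\mathbb E_\xi\,|G\cap B(y+\xi,1-2\rho)|.$$
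A pair with difference $h$ contributes 1 to $\sum_Gw$ if $|h|\le1/2$. If $1/2<|h|\le1+\rho$, then $|h-\xi|\le1-2\rho$ whenever $\langle h,\xi\rangle\ge4\rho$. So that pair contributes at least $1/2-C\sqrt\rho$. Thus
$$\sum_{G}w\ge(1+c_d-C\sqrt\rho)\,\Pi/2.$$

By (7), atypical points contribute at most $C(\gamma k)^2$ to this sum. For small $\rho$ and large $M$, (8) now yields
$$\sum_{G'}w\ge(1+c_d/2)\sum_{G'}\frac{k\Delta}{2a}.$$
Hence there are $y\in G'$ and $y^*\in B(y,\sqrt\rho)$ with
$$\frac{2a}k\,|G\cap B(y^*,1-2\rho)|\ge\Delta(y)+c_d\kappa\gamma/6.$$

Every sample point $y'\in B(y^*,\rho)$ has all of $G\cap B(y^*,1-2\rho)$ among its neighbors. Also, $\Delta(y')\le\Delta(y)+C\rho^{1/4}\gamma+o(\gamma)$ by (5). For small $\rho$, every initially positive point of $B(y^*,\rho)$ therefore belongs to $F^-(B(z,M))$. There are at least $(\rho^d/2-\zeta)k>8\gamma k$ such points. So $z$ is a seed, a contradiction. ∎

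**Lemma 4.** *Fix $\alpha\in(0,1)$. Suppose $B(0,L)$ is regular and (R3) holds. Let $z$ be a $+$ seed with $D:=|z|\in[k^2,L/4]$. Suppose there is no $-$ trigger in $B(z,3M)$ and no $-$ seed in $B(0,(1+\alpha)D)$. Then $\sigma^T=+$ throughout $B(0,R)$ at time $T=\lfloor(1+\alpha/2)D\rfloor$.*

*Proof.* Let $U_t$ be the ball about 0 of radius $(1+\alpha)D-M-(1+2\zeta)t$. Put $F=F^-(U_0)$, to which Lemma 3 applies. Points of $U_{t+1}$ have all their neighbors in $U_t$. Induction using (6) therefore shows that, for $t\ge1$,
$$y\in U_t,\quad\bar\sigma_y=+,\quad\sigma^t_y=-\qquad\Longrightarrow\qquad y\in F.\tag{9}$$

*The seed creates a positive ball.* Let $T_0=O(k)$ be the number of points in $B(z,M)$, plus 2. The ball $B(z,M+2)$ lies in $U_{T_0}$, and it misses $F$ by Lemma 3. So $\sigma^t\ge\bar\sigma$ there for $1\le t\le T_0$.

On $B(z,M)$ there is no $-$ trigger, so $v^t\ge\psi\ge-\gamma_y$ and no sign decreases during these rounds. By induction, the $i$th point added to $F^+(B(z,M))$ is positive from time $i+1$ through $T_0$. Once all these points are positive, $v^t>-7\gamma+16a\gamma\ge\gamma$ on the ball of radius $1/4$ in the definition of a seed. That ball is thus entirely positive at time $T_0$.

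*The positive ball travels.* Put $\rho=\alpha/20$. Suppose $B(y,\rho)$ is entirely positive at time $t$, and $B(y,3)\subset U_t$. Every sample point $y'\in B(y,1-2\rho)$ has all points of $B(y,\rho)$ as neighbors. By (R1), (9) and Lemma 3,
$$v^t(y')\ge-7\gamma+2a(\rho^d/2-\zeta-C\gamma)>\gamma.$$
So every ball of radius $\rho$ centered within $1-3\rho$ of $y$ is positive at time $t+1$.

Given a target in $B(0,R)$, move the center straight toward it at speed $1-3\rho$, starting at time $T_0$, and stop on arrival. At time $t$ its distance from the origin is at most $\max\{0,D-(1-3\rho)t\}+O(k)$. For $t\le T$, the radius of $U_t$ exceeds this by at least $\alpha D/3$, so every step is valid. The center arrives by time $T$ because $(1-3\rho)(1+\alpha/2)>1$. ∎

Seeds occur in clumps, and we pick one from each clump. A $\pm$ seed is a *root* if no lexicographically smaller seed of the same sign lies within $3M$ of it. This depends only on $B(z,5M)$. Let $q_\pm$ be the probability that a given site is a $\pm$ root.

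There is a *clash* at $z$ if $B(z,20M)$ contains two triggers that have opposite signs or are more than 3 apart.

**Lemma 5.**

1. *A clash at a given site has probability at most $e^{-kb^2+o(I)}$.*
2. *A seed with no clash has a root of the same sign within $3M$. Two distinct signed roots within $10M$ of each other imply a clash at either site.*
3. *$q_\pm=e^{-kb^2/2+o(I)}$.*
4. *$\log(q_+/q_-)=(2+o(1))\,kbm+o(1)$.*

*Proof.* We may condition on regular positions, since $e^{-5I}$ is negligible in all these estimates. Union bounds over points of a bounded ball then cost $e^{o(I)}$.

*Part 1.* By Hoeffding's inequality, a point is a trigger with probability at most $e^{-kb^2/2+o(I)}$. Points more than 3 apart are triggers independently. For triggers of opposite signs, $k|\phi(y)-\phi(y')|\ge(2-o(1))kb$. The difference $k(\phi(y)-\phi(y'))$ has mean zero and is a sum of at most $2k$ independent terms in $[-1,1]$. Hoeffding's inequality again gives $e^{-kb^2+o(I)}$.

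*Part 2.* If $z$ is a seed with no clash, all triggers in $B(z,20M)$ are within 3 of one trigger in $B(z,M)$. So all seeds in $B(z,19M)$ have the same sign and lie in $B(z,3M)$. The lexicographically first of them is a root. For the second claim, two roots either have opposite signs or are more than $3M$ apart. In both cases their triggers form a clash.

*Part 3.* The upper bound holds because a seed needs a trigger. For the lower bound, it suffices by symmetry to treat $q_+$.

Fix $\alpha\in(0,1)$ and a sample point $y_0\in B(0,1/4)$. Let $P$ be the law of the labels given the positions. Let $Q$ change the mean of $\sigma$ on $N(y_0)$ to $b+2\alpha\gamma$, keeping the stray probabilities. Then
$$\mathrm{KL}(Q\|P)=k(b+2\alpha\gamma)^2/2+o(I).$$

Let $A$ be the event that $\phi(y_0)\ge b+\alpha\gamma$ and $\phi>0$ on $N(y_0)$. For $y\in N(y_0)$, the sets $N(y)$ and $N(y_0)$ share the ball of radius $1/4$ about the midpoint of $y$ and $y_0$. So $\mathbb E_Q\phi(y)\ge c\gamma$, and Hoeffding's inequality gives $Q(A)\to1$. The standard entropy inequality
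$$P(A)\ge\exp\Bigl(-\frac{\mathrm{KL}(Q\|P)+\log2}{Q(A)}\Bigr)\tag{10}$$
yields $P(A)\ge e^{-k(b+2\alpha\gamma)^2/2-o(I)}$.

On $A$, every stray in $N(y_0)$ has $\bar\sigma=+$. If $B(0,M+2)$ is also regular, then
$$\psi(y_0)=\phi(y_0)+a\hat r(y_0)\ge\gamma+\alpha\gamma-o(\gamma).$$
By (5), $\psi>\gamma$ on a ball of fixed radius about $y_0$. All initially negative points of that ball belong to $F^+(B(0,M))$, so 0 is a seed.

Since $\alpha$ is arbitrary, a $+$ seed has probability at least $e^{-kb^2/2-o(I)}$. Parts 1 and 2 give $q_+\ge(\Pr[\text{seed}]-\Pr[\text{clash}])/(CM^d)$, as required.

*Part 4.* Let $E$ be the event that 0 is a $+$ root. It depends on $V=B(0,5M)$. Write $P_m$ for the law on $V$ with margin $m$, and put $S=\sum_V\sigma$. Exchanging the two classes shows that $q_+=P_m(E)$ and $q_-=P_{-m}(E)$. Moreover,
$$\frac{dP_m}{dP_{-m}}=(p_1/p_2)^S,\qquad\log(p_1/p_2)=(2+o(1))m.$$

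On $E$ there is a $+$ trigger $y$ with $N(y)\subset V$. Fix $\alpha\in(0,1)$. If $|S-bk|>\alpha\gamma k$, then one of two things happens:

- $\phi(y)>b+\alpha\gamma/2$; or
- $y$ is a trigger and $|\sum_{V\setminus N(y)}\sigma|>\alpha\gamma k/2$.

The last sum has $O(k)$ terms and, given the positions, is independent of $\phi(y)$. By Hoeffding's inequality, each alternative has probability at most $e^{-kb^2/2-c\alpha^2I}$ under either law.

By part 3, the event $E\cap\{|S-bk|\le\alpha\gamma k\}$ therefore carries a $1-o(1)$ fraction of the probability of $E$ under both laws. Integrate the likelihood ratio over this event and let $\alpha\to0$. ∎

**Proof of Theorem 1 using the Lemmata.** Let $\mathcal G_\pm$ be the event that all of the following hold:

- every sample point $y\in B(0,L)$ has $N(y)\subset B(y,3/2)$ and $\hat r(y)\le1/4$;
- $\mathcal H$ holds, and $\pm\phi\ge-\gamma/2$ at all sample points of $B(0,R)$;
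- $\sigma^T=\pm$ throughout $B(0,R)$ for some $1\le T\le L/2$.

Under the first condition, information travels at most $3/2$ per round. So $\mathcal G_\pm$ depends only on $B(0,L+2)$, and the loop agrees with the sign process on $B(0,R)$ up to time $L/2\le e^{I}$. The second condition gives the hypothesis of Lemma 2. Hence $\mathcal G_+$ forces the origin to settle on class 1, and $\mathcal G_-$ forces it to settle on class 2.

Let $\Omega$ be the event that $B(0,L)$ is regular, (R3) and $\mathcal H$ hold, no site in $B(0,L)$ has a clash, and $|\phi|\le\gamma/2$ at the sample points of $B(0,R)$. Since $L^d=e^{3kb^2/4}$, the preceding estimates and Hoeffding's inequality give $\Pr[\Omega^c]\le e^{-cI}$.

We use the following form of Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose each indicator $X_i$ is independent of the family of indicators outside an index set $B_i\ni i$. Then the total variation distance between $(X_i)$ and independent Poisson variables with the same means is at most
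$$4\sum_i\sum_{j\in B_i}\mathbb EX_i\,\mathbb EX_j+4\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbb E[X_iX_j].$$

Apply this to the indicators of signed roots in $B(0,L)$, with dependence range $10M$. By Lemma 5, the bound is at most $L^de^{-kb^2+o(I)}\le e^{-cI}$. We can therefore couple the roots with two independent homogeneous Poisson processes of intensities $q_\pm$. Except with probability $e^{-cI}$, the roots in $B(0,L)$ are the points of these processes rounded to $\mathbb Z^d$.

Let $D_\pm$ be the distances from the origin to the two processes. By part 3 of Lemma 5, both lie in $[2k^2,L/8]$ except with probability $e^{-cI}$. The volumes of $B(0,D_\pm)$ are independent exponential variables with rates $q_\pm$. Hence, for $u>0$,
$$\Pr[D_->uD_+]=\frac{q_+}{q_++u^dq_-}.$$

Fix $\alpha\in(0,1)$ and take $u=1+2\alpha$. Outside the exceptional events, there is a $+$ seed $z$ with $\bigl||z|-D_+\bigr|\le\sqrt d$. As there is no clash, it has no $-$ trigger within $3M$. By part 2 of Lemma 5, no $-$ seed is closer to the origin than $D_--4M$. So Lemma 4 shows that $D_->uD_+$ implies $\mathcal G_+$. Likewise, $D_+>uD_-$ implies $\mathcal G_-$. Therefore
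$$\Pr[\mathcal G_+^c]\le\frac{u^dq_-}{q_++u^dq_-}+e^{-cI},\qquad\Pr[\mathcal G_-]\ge\frac{q_-}{u^dq_++q_-}-e^{-cI}.$$

The additive errors are negligible because $q_-/q_+=e^{o(I)}$. Letting $\alpha\to0$ and using part 4 of Lemma 5, we obtain
$$\Pr[\mathcal G_+^c]\le\frac{1+o(1)}{1+e^{(2+o(1))kbm}},\qquad\Pr[\mathcal G_-]\ge\frac{1-o(1)}{1+e^{(2+o(1))kbm}}.$$

These estimates hold along every sequence satisfying (4). So there is $c_0>0$ for which the bounds in (1) and (2) hold for $\mathcal G_+^c$ and $\mathcal G_-$ when $0\le m\le c_0\gamma$. Otherwise, counterexamples with $c_0\to0$ would form such a sequence.

Finally, $\mathcal G_+$ is preserved when initial signs change from $-$ to $+$, and its definition does not involve $m$. For fixed $r$, its probability is thus nondecreasing in $m$. This extends (1) to $m>c_0\gamma$. Lemma 1 completes the proof. ∎

### 2.3 Multiclass Setting

The factor $\gamma-ar$ in Theorem 1 has a simple source. The test rejects stray labels at once and gives them to whichever class leads locally, however slightly. This lowers the evidence needed to start a seed. When $ar>\gamma$, an ordinary fluctuation is enough.

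**Theorem 2.** *Fix $d$, $N_c$, $\kappa>0$ and any $\delta\in(0,1)$. There are $c_1>0$ and $k_0$ such that the following holds for $k\ge k_0$. For almost every $x$ satisfying*
$$a\,r(x)\ge\gamma+\kappa,\qquad m(x)\le k^{-1/2},\qquad\max_{j\ne j_1,j_2}\tilde\eta_j(x)\le\delta\,\tilde\eta_{j_1}(x)-\kappa,$$
*we have $\liminf_{n\to\infty}\Pr[x\text{ settles on }j_2(x)]\ge c_1$.*

*Proof.* Work in the Poisson model, with $j_1=1$ and $j_2=2$. Here $R$ is constant, and other constants may depend on all the fixed parameters. Condition on positions for which $\mathcal H$ holds, $N(y)\subset B(y,2)$ for all sample points $y\in B(0,R+2)$, and $B(0,R+4)$ has at most $Ck$ points. These conditions hold with probability tending to 1.

Let $Q$ move label probability from class 1 to class 2 on $B(0,R+4)$, so that $\sigma$ has mean $-K/\sqrt k$ there. For fixed $K$, its divergence from the original law is bounded as $k\to\infty$.

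The sets $N(y)$ are cut out by balls, which have VC dimension $d+1$. The maximal inequality for VC classes (Vershynin, 2018, Section 8.3) bounds the expected largest centered sum over such sets by $C\sqrt k$, since there are $O(k)$ independent bounded labels. Thus
$$\mathbb E_Q\max_{y\in B(0,R+2)}\bigl|\phi(y)+K/\sqrt k\bigr|\le C'/\sqrt k,$$
where $C'$ does not depend on $K$.

Take $K=4C'$. By Markov's and Hoeffding's inequalities, with $Q$-probability at least $1/2$, every sample point of $B(0,R+2)$ has $\phi<0$ and $g^0_j=p_j+o(1)$ for all $j$. By (10), the original probability of this event is bounded below.

On this event, round 1 gives label 2 to every stray in $B(0,R+2)$ and leaves the other labels there unchanged. Class 2 then has the highest confidence on $B(0,R)$, and
$$f^1_2-f^1_1\ge ar-o(1)>\gamma\ge\gamma(f_1^1+f_2^1).$$
So round 2 gives label 2 to all of $B(0,R)$. Lemmas 2 and 1 finish the proof. ∎

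Together, Theorems 1 and 2 locate a transition at
$$a\,r=\frac{1-\delta}{1+\delta}$$
for fixed $\delta$ close to 1. Below it, the loop resolves margins of order $1/k$. Above it, as long as the test rejects the minor classes, the loop errs with constant probability at margins of order $1/\sqrt k$.

For example, take ten classes, 20% uniform flipping and the retroactive loss. At a boundary between two clean classes, $r=8/45$. Theorem 2 then applies to every $\delta\in[0.84,1)$. A threshold near 1 therefore loses the gain at this noise level.

## 3 The Algorithm: Pairwise Likelihood Ratio Correction

Theorem 2 suggests keeping minor classes out of the comparison between two leading ones. The standard one-versus-one reduction does this without knowledge of the noise rates.

**Procedure 1 (Pairwise-Correction).**

*Input:* a noisy sample, $k$, $\delta$, and a number of rounds $T\ge e^{k\gamma^2}$.

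1. For each pair of classes $\{i,j\}$, copy the examples whose noisy label is $i$ or $j$.
2. Run $T$ rounds of the correction loop on each copy. Let $\hat h_{ij}$ be its final classifier.
3. At $x$, output the class $i$ with $\hat h_{ij}(x)=i$ for all $j\ne i$. If there is none, output the ordinary $k$-NN vote.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, with any number of classes and any stray mass. Let $\gamma$ and $k$ be as in Corollary 1. Then the output $\hat h$ of Procedure 1 satisfies*
$$\limsup_{n\to\infty}\Pr[\hat h(x)\ne h^*(x)]\le2(N_c-1)\left[\frac{C_T\,\Gamma(\lambda+1)}{(\nu\gamma k)^{\lambda}}+e^{-\gamma k\min\{\nu t_0,\,c_0\gamma\}}\right].$$

*Proof.* Fix a class $i$ with $\Pr[h^*(x)=i]>0$, and a class $j\ne i$. The size of the copy for $\{i,j\}$ tends to infinity almost surely. Given its size, the copy is an independent binary sample with feature density proportional to $\mu(\tilde\eta_i+\tilde\eta_j)$.

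At almost every $x$ with $h^*(x)=i$, this density is positive and class $i$ leads by
$$\frac{\tilde\eta_i(x)-\tilde\eta_j(x)}{\tilde\eta_i(x)+\tilde\eta_j(x)}\ge m(x)\ge\nu m^*(x).$$
By Theorem 1 with $r=0$, the limit superior of $\Pr[\hat h_{ij}(x)\ne i]$ is at most $2e^{-\gamma k\min\{\nu m^*(x),\,c_0\gamma\}}$. Sum over $j$ and integrate as in Corollary 1. ∎

## 4 Conclusion

The accuracy of the noisy classifier does not cap the accuracy of repeated label correction. For $k$-NN, a threshold slightly below 1 squares the error bound in the binary case. With more classes, the original test keeps this gain below a sharp level of stray mass, and the pairwise test keeps it at every level.

These results concern a fixed learner on a large sample, and they do not improve minimax rates in $n$. The proof uses a sample size and a number of rounds exponential in $k\gamma^2$, and it gives no explicit value for $c_0$. Whether neural networks show the same effect remains open.
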